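# Sub-Tensors Are Nearly Optimal among Adaptive Sampling Schemes for Detecting Block Structure

Claude

*Autonomous unpublished manuscript*

Seeded multiway clustering starts from a uniformly sampled sub-tensor. We ask whether an algorithm that chooses each entry after seeing the previous ones can get started with far fewer entries. We consider Gaussian tensor block models of fixed order $K$, with independent labels and community proportions bounded below. For every core and shape, we determine when $Q$ adaptive reads can distinguish the model from noise, up to a factor $\exp(\mathcal O(\sqrt{\log Q}))$ in signal strength. One rectangular sub-tensor attains this limit once all dimensions exceed a constant. For $K\ge3$ and a fixed core whose averages along every mode vanish, comparing the communities of two given nodes costs $\mathrm{SNR}^{-K/(K-1)}$ reads up to logarithmic factors. A uniform cube attains this cost when it fits in the tensor. In the binary parity model, adaptive algorithms of low degree need nearly $\mathrm{SNR}^{-2}$ reads. The main tool is a comparison between adaptive and fixed designs for arbitrary systems of parities observed in Gaussian noise.

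## 1. Introduction

The tensor block model (TBM) describes a multiway array whose mean is constant on products of unknown communities [2, 3]. Large arrays are too expensive to read in full. The LS-TBM method of Hu [1] therefore clusters a uniformly sampled cube of side $m$ and extends the resulting labels, called the seed, to the other nodes. Its exact recovery guarantee requires

$$m^{K-1}\,\mathrm{SNR}\gtrsim\log n\qquad\text{and}\qquad \mathrm{SNR}\gtrsim m^{-K/2}.\tag{1}$$

These conditions describe one sampling scheme. Another algorithm could follow promising fibers, concentrate on a few nodes, or choose each entry using the exact posterior. Structured sampling gives large savings in tensor completion [4–6], and [1] suggests it for seed generation when prior information is available. Without such information, are the exponents in (1) properties of the cube or of the problem?

The usual second moment method does not answer this question. It compares two independent labelings on the set of entries read, and it needs that set to be independent of both labelings. An adaptive algorithm destroys this independence. We control the dependence by a second moment of the same kind at four times the signal strength, and show that the resulting recursion contracts.

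**Our contributions.** Items 2 and 3 concern Gaussian TBMs of fixed order, with independent labels and proportions bounded below.

1. We prove a general comparison for parities in Gaussian noise. If every fixed design has $\chi^2$-divergence at most one, every adaptive design fails after a subpolynomial reduction in signal strength (Theorem 3.1).

2. We give an explicit index that determines the adaptive detection limit for every core and shape, up to a subpolynomial factor. When all dimensions exceed a constant, a single box attains the limit (Theorem 3.2).

3. For cores with vanishing mode averages and $K\ge3$, we reduce the gap to logarithmic factors. Below the limit, an algorithm learns asymptotically nothing about any prescribed bounded set of labels (Theorem 3.3 and Corollary 1).

4. In the binary parity model, we show that the second exponent in (1) is a barrier for adaptive algorithms whose mean output is a low-degree polynomial (Theorem 3.4).

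| Algorithms | Reads that suffice on a cube | Reads needed with adaptive sampling |
|---|---|---|
| Unrestricted | $\mathrm{SNR}^{-K/(K-1)}$, by least squares [2] | $\mathrm{SNR}^{-K/(K-1)}$ |
| Computationally limited | $\mathrm{SNR}^{-2}$, in polynomial time [1, 3] | $\mathrm{SNR}^{-2}D^{-K}$, at degree $D$ with binary entries |

Table 1: Cost of a seed for the parity core of order $K\ge3$, with logarithmic factors omitted. The last column is proved here.

**Related work.** The first line of work concerns fully observed tensors. Second moment bounds for spiked tensors appear in [7, 8], and the statistical and computational limits of TBM are studied in [3]. Kunisky [9] relates the difficulty of testing block models to their lowest nonvanishing interaction. Our treatment of a fixed design uses the same standard second moment calculation.

The second line concerns adaptivity. The canonical testers of Goldreich and Trevisan [10] replace $Q$ graph queries by an induced subgraph. The tensor analogue costs order $Q^K$ entries. Adaptivity is unnecessary for testing linear properties with noiseless queries [11]. Adaptive lower bounds are also known for planted cliques [12] and for matrix-vector queries [13]. Closest to our setting is the work of He [14] on dense Max-Cut, a matrix problem in which $\varepsilon^2$ plays the role of SNR. It proves a tight nonadaptive bound of order $\varepsilon^{-4}$ and an adaptive lower bound of order $\varepsilon^{-3}$. Our adaptive and nonadaptive exponents agree at every tensor order.

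The last line concerns low-degree algorithms. Mardia, Verchand and Wein [15] treat nonadaptive clique detection. They propose studying algorithms whose queries are governed by low-degree polynomials, and Theorem 3.4 covers such a class for tensors. Its martingale induction is in the spirit of the Fourier growth bounds of Girish, Tal and Wu [16]. The change of variables behind Theorem 3.1 is Ginibre's duplication of spins [17]. What we add is its recursive use to control adaptive sampling.

**Notation.** Write $n_*=\prod_k n_k$ and $m_*=\prod_k m_k$. An entry $\omega$ is identified with its $K$ nodes. For signs $x$ and a node set $U$, let $x^U=\prod_{i\in U}x_i$. For a random variable, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Total variation distance is denoted by TV. The positive constants $c,C$ may change between occurrences. They depend only on $K$ and on the parameters $\pi_0,h$ introduced below.

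## 2. Adaptive Sampling Framework

Node $i$ on mode $k$ has a label $z_k(i)\in[r_k]$. The observation is

$$\mathcal Y(i_1,\dots,i_K)=\mathcal C\big(z_1(i_1),\dots,z_K(i_K)\big)+\mathcal E(i_1,\dots,i_K),\qquad i_k\in[n_k].\tag{2}$$

**Assumption 1.** *The order $K\ge2$ is fixed. Labels are independent, with law $\pi_k$ on mode $k$, and $\pi_k(a)\ge\pi_0>0$ for all $a,k$. The entries of $\mathcal E$ are independent $N(0,\sigma^2)$ variables, independent of the labels, and $\sigma$ is known.*

The core and the dimensions are otherwise arbitrary. As in [1], $\mathrm{SNR}=\Delta_{\min}^2/\sigma^2$, where $\Delta_{\min}$ is the smallest Euclidean distance between two slices of $\mathcal C$ on the same mode.

### 2.1. Adaptive algorithms

A *$Q$-query algorithm* reads at most $Q$ distinct entries. Each location may depend on earlier answers and on internal randomness. The algorithm may know $\mathcal C$ and the $\pi_k$, and its time and memory are unlimited. Its *transcript* $\mathcal T$ records its randomness, locations and answers. Its *design* $E$ is the set of locations read.

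Let $\mathbb P_1$ denote model (2), and let $\mathbb P_0$ denote the same model with zero core.

### 2.2. The box index

Let $P_k$ average the core over its $k$-th argument under $\pi_k$. For $S\subseteq[K]$, define the interaction on $S$ and its strength by

$$\mathcal C_S=\prod_{k\in S}(I-P_k)\prod_{k\notin S}P_k\,\mathcal C,\qquad \lambda_S=\frac{\mathbb E\,\mathcal C_S(z)^2}{\sigma^2}.$$

Then $\mathcal C=\sum_S\mathcal C_S$ is the usual orthogonal analysis of variance. We call the core *pure* if $\mathcal C=\mathcal C_{[K]}$. The basic example is the *parity core* $\mathcal C(a)=\theta a_1\cdots a_K$ with uniform labels in $\{\pm1\}$.

A *box* is a vector $\boldsymbol m$ of real side lengths with $1\le m_k\le n_k$. Put

$$b_S(\boldsymbol m)=\max_{S'\subseteq S,\ |S'|\le2}\ \prod_{k\in S'}\sqrt{m_k},\qquad 
\rho(Q)=\max_{S\subseteq[K]}\ \max_{\boldsymbol m:\,m_*\le Q}\frac{\lambda_S\,m_*}{b_S(\boldsymbol m)}.\tag{3}$$

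We call $\rho(Q)$ the *box index*. The numerator is the signal energy in the box. The denominator is the size of the noise fluctuation in the following test.

---

**Algorithm 1** Box test

**Input:** A set of modes $S$, integer sides $\boldsymbol m$, and a threshold constant $\gamma$.

1. Sample $m_k$ nodes uniformly on each mode and read their sub-tensor.
2. Let $k_0$ be a mode in $S$ with the largest side, and put $u=m_{k_0}$.
3. On each mode $k\in S\setminus\{k_0\}$, choose a nonempty subset $I_k$ of the sampled nodes. On modes outside $S$, let $I_k$ contain all sampled nodes.
4. Sum the sub-tensor over these sets and divide by $\sigma\prod_{k\ne k_0}|I_k|^{1/2}$. Call the result $\boldsymbol g(I)\in\mathbb R^u$.
5. Reject $\mathbb P_0$ if $\max_I\|\boldsymbol g(I)\|_2^2>u+\gamma\, b_S(\boldsymbol m)$.

When $S=\emptyset$, put $u=1$ and use the standardized sum of the whole box.

---

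**Remark 1** (Cost of Algorithm 1). The test reads $m_*$ entries nonadaptively. Its search over subsets can take exponential time. Section 3.4 considers restrictions on computation.

## 3. Theoretical Guarantees

### 3.1. Comparison of adaptive and fixed designs

Our first result does not use tensor structure. A *parity experiment* has a hidden uniform vector $x\in\{\pm1\}^V$ and a finite set of queries. Query $\omega$ returns

$$y_j=a_j\chi_j(x)+\xi_j,\qquad j\in J_\omega.$$

Here the finite sets $J_\omega$ are disjoint, the amplitudes $a_j$ are real, each $\chi_j$ is a monomial, and the $\xi_j$ are independent standard Gaussians. Under $\mathbb P_0$ all amplitudes are zero. For a design $E$, write $J_E=\bigcup_{\omega\in E}J_\omega$. Let $\mathfrak E$ be any family of permitted designs. For uniform $w\in\{\pm1\}^V$, define

$$Z_E(w)=\sum_{j\in J_E}a_j^2\chi_j(w),\qquad M(p)=\max_{E\in\mathfrak E}\|Z_E\|_p .$$

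**Theorem 3.1** (Adaptive comparison). *Suppose that $s\ge1$, that $\sum_{j\in J_E}a_j^2\le s$ for all $E\in\mathfrak E$, and that*

$$M(p)\le p/\Lambda\qquad\text{for all even }p\ge2.\tag{4}$$

*Then every adaptive algorithm whose design always lies in $\mathfrak E$ satisfies*

$$\mathrm{TV}\big(\mathbb P_1^{\mathcal T},\mathbb P_0^{\mathcal T}\big)^2\le\frac{10^4\cdot8^{\sqrt{\log_2s}}}{\Lambda}.$$

*Condition (4) holds if every fixed design in $\mathfrak E$ has $\chi^2$-divergence at most one after all amplitudes are multiplied by $\sqrt\Lambda$.*

The idea is as follows. The second moment involves two hidden vectors $x$ and $xw$, and it is large only if the design makes $Z_E(w)$ large. To arrange this, the algorithm must learn about $w$. Given $w$, however, the sum of the two signals is another parity experiment, with amplitudes $a_j(1+\chi_j(w))$. Learning about $w$ requires distinguishing that experiment from noise, so the argument can be repeated.

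### 3.2. Detection limit for every core

**Theorem 3.2** (Near-optimality of boxes). *Suppose Assumption 1 holds and $2\le Q\le n_*$.*

*(a) Let $U$ be a prescribed set of at most $h$ nodes. Every $Q$-query algorithm satisfies*

$$\mathrm{TV}\big(\mathbb P_1^{z_U,\mathcal T},\mathbb P_0^{z_U,\mathcal T}\big)\le e^{C\sqrt{\log Q}}\,\rho(Q)^{1/3}.$$

*(b) For every $\delta\in(0,1)$ there is $A=A(K,\pi_0,\delta)$ with the following property. If $\min_kn_k\ge A$ and $\rho(Q)\ge A$, then Algorithm 1 with suitable inputs reads at most $AQ$ entries, and its two error probabilities sum to at most $\delta$.*

Under $\mathbb P_0$, the transcript is independent of the labels. Whenever the bound in (a) is small, the algorithm therefore fails both to detect the signal and to learn about $z_U$.

The theorem can also be read as a bound on cost. Let $Q^\star$ be the least $Q\ge1$ with $\rho(Q)\ge1$, when one exists. Multiplying a side by $t\ge1$ multiplies the ratio in (3) by at least $\sqrt t$. Hence

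$$\rho(Q')\ge\sqrt{Q'/Q}\;\rho(Q),\qquad 1\le Q\le Q'\le n_*.$$

As $Q^\star\to\infty$, detection therefore needs $Q^\star e^{-\mathcal O(\sqrt{\log Q^\star})}$ adaptive reads. A box with $\mathcal O(Q^\star)$ entries suffices if $n_*/Q^\star$ and all $n_k$ exceed a constant.

### 3.3. Cost of the first label

**Theorem 3.3** (Pure cores). *Suppose Assumption 1 holds, $K\ge3$, and the core is pure with strength $\lambda=\lambda_{[K]}$. Let $Q\ge2$ and $m=Q^{1/K}$. If*

$$\lambda\,m^{K-1}\le c\,(\log Q)^{-(2K+4)},$$

*then for every $Q$-query algorithm and every prescribed set $U$ of at most $h$ nodes,*

$$\mathrm{TV}\big(\mathbb P_1^{z_U,\mathcal T},\mathbb P_0^{z_U,\mathcal T}\big)\le Cm^{-1/4}.$$

The bound does not depend on the dimensions. An unlimited supply of nodes does not help.

**Corollary 1** (Comparing two nodes). *Under Assumption 1, fix $K\ge3$, the proportions, and a pure core with $\Delta_{\min}>0$. Let $\mathrm{SNR}\to0$. The task is to decide whether two given nodes on the first mode share a community.*

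*(a) With $Q\le\mathrm{SNR}^{-K/(K-1)}/\log^{4K+8}(1/\mathrm{SNR})$ reads, no algorithm beats the best constant guess by more than $o(1)$.*

*(b) If $m\le\min_kn_k$ and $m^{K-1}\mathrm{SNR}\to\infty$, a uniform cube of side $m$ containing the two nodes suffices for error probability $o(1)$. This part does not need purity.*

For pure cores, a single comparison is thus essentially as expensive as a seed large enough to start seeded clustering.

### 3.4. Adaptive algorithms of low degree

In the *binary parity model*, nodes carry independent uniform signs $x$. Given $x$, the entries are independent signs with $\mathbb E_\theta[\mathcal Y(\omega)\mid x]=\theta x^\omega$. Put $\lambda=\theta^2$. Taking signs of Gaussian observations produces this model, so Theorem 3.3 applies to it with a change of constants.

Let a randomized algorithm output a real number $T$. Write its mean output as $\mathbb E[T\mid\mathcal Y]=\sum_dF_d(\mathcal Y)$, where $F_d$ is multilinear and homogeneous of degree $d$. We say that the algorithm has *degree at most $D$* if $F_d=0$ for $d>D$.

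**Theorem 3.4** (Low-degree barrier). *In the binary parity model, let $T$ be the output of any $Q$-query algorithm, with $\mathbb E_0T^2\le1$. Suppose*

$$\kappa:=33\,\lambda\sqrt Q\,D^{K/2}\log(n_*+1)\le\tfrac14 .$$

*Then every prescribed node set $U$ satisfies $\sum_{d=1}^D\big|\mathbb E_\theta[F_d(\mathcal Y)\,x^U]\big|\le3\sqrt\kappa$.*

For an algorithm of degree at most $D$, taking $U=\emptyset$ bounds its mean shift in detection. Taking two nodes bounds its correlation with their relative label.

This class contains adaptive algorithms. Let $\mu_\omega\in\{0,1\}$ indicate that entry $\omega$ has been read. In each of $R$ rounds, read every unread entry independently with probability $p_\omega$. Suppose these probabilities and the final output are polynomials of degree at most $d$ in $(\mu,\mathcal Y)$ that depend only on the entries already read. Averaging a multilinear polynomial over one round replaces $\mu_\omega$ by $\mu_\omega+(1-\mu_\omega)p_\omega$. The algorithm therefore has degree at most $(d+1)^{R+1}$.

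**Remark 2** (Interplay between seed size and SNR). Give an arbitrary algorithm the effective seed size $m=Q^{1/K}$. For the parity core, Theorem 3.3 forces $\mathrm{SNR}\gtrsim m^{-(K-1)}$ up to logarithms. For algorithms of polylogarithmic degree, Theorem 3.4 forces $\mathrm{SNR}\gtrsim m^{-K/2}$ up to logarithms. These are the two exponents in (1).

## 4. Examples

**One interaction.** Let $n_k=n$. Suppose only one interaction is present, with order $j\ge1$ and strength $\lambda\le1$. Put $\tau=\lambda n^{K-j}$. The denominator in (3) is smallest when the sides in $S$ are equal and the other sides absorb as much volume as possible. Thus

$$Q^\star=\lambda^{-1}\max\big\{1,\ \tau^{-1/\max(j-1,1)}\big\},$$

provided this is at most $n^K$. For $2\le j<K$ and large $n$, an elongated box needs only $\mathcal O(1/\lambda)$ entries. A cube still needs $\lambda^{-K/(K-1)+o(1)}$ entries, by Theorem 3.2 applied to the cube itself. The shape of the box can therefore give a polynomial saving.

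**A short mode.** Consider a pure core of order three with $\lambda\le1$ and $n_1\ge n_2\ge n_3$. The ratio in (3) is $\lambda\sqrt{m_*\min_km_k}$. Hence $Q^\star=\max\{\lambda^{-3/2},\lambda^{-2}/n_3\}$, provided this is at most $n_*$.

**Several interactions.** The cost $Q^\star$ is the minimum of the costs of the separate interactions. For example, add a main effect of strength $\eta\le1$ to an order-three parity core of strength $\lambda\le1$. In large dimensions, $Q^\star=\min\{\eta^{-1},\lambda^{-3/2}\}$. Using the main effect to guide the search for the parity signal gives no further polynomial saving in detection.

## 5. Conclusion

Under Assumption 1, adaptive sampling improves on the best sub-tensor for detection by at most a subpolynomial factor. For pure cores of order at least three, the uniform cube is optimal up to logarithms even for comparing two labels.

Three questions remain. We do not remove the logarithmic or subpolynomial gaps. For general cores we determine the cost of detection, and separating a particular pair of communities may cost more. Finally, Theorem 3.4 concerns low-degree algorithms and is not a lower bound for all polynomial-time algorithms.

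# Appendix

# A. Proofs

## A.1. Proof of Theorem 3.1

Fix the algorithm. For an amplitude vector $b$, the likelihood ratio of its transcript given $x$ is

$$L_b(x)=\exp\Big(\sum_{j\in J_E}\big[b_j\chi_j(x)y_j-\tfrac12b_j^2\big]\Big).$$

This formula holds for adaptive designs because the rule selecting the next query is the same under both laws. Put $\bar L_b=\mathbb E_xL_b(x)$, so that $\mathbb E_0\bar L_b=1$. Define

$$f(t)=\sup\big\{\log\mathbb E_0\bar L_b^2:\ b_j^2\le t\,a_j^2\text{ for all }j\big\}.$$

By Pinsker's and Jensen's inequalities, $\mathrm{TV}^2\le f(1)/2$.

Apply Lemma 1 below with (4). If $u=t/\Lambda\le1/30$, then $2e^2u\le1/2$, and

$$f(t)\le eu\big(f(4t)+2\big)+\sum_{p\ge1}(2e^2u)^p\le36u\big(1+f(4t)\big).\tag{5}$$

Let $\ell=1+\lceil\sqrt{\log_2s}\rceil$ and $\eta=36\cdot4^\ell/\Lambda$. It suffices to prove $\mathrm{TV}^2\le2^{\ell+2}\eta$, because

$$2^{\ell+2}\eta=144\cdot8^\ell/\Lambda\le10^4\cdot8^{\sqrt{\log_2s}}/\Lambda .$$

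We may assume $4\eta\le2^{-\ell}$, as the claim is otherwise trivial. Then (5) gives $f(4^i)\le\eta(1+f(4^{i+1}))$ for $0\le i<\ell$. Lemma 1 also gives $f(4^\ell)\le4^\ell s$. Iterating,

$$f(1)\le2\eta+(4\eta)^\ell s\le2\eta+4\eta\,2^{-\ell(\ell-1)}s\le6\eta .$$

Hence $\mathrm{TV}^2\le3\eta\le2^{\ell+2}\eta$.

For the last assertion, a fixed design with amplitudes $\sqrt\Lambda\,a$ has $1+\chi^2=\mathbb E_we^{\Lambda Z_E}$, by identity (7) below. All moments of $Z_E$ are nonnegative. So $\chi^2\le1$ gives $\Lambda^p\,\mathbb EZ_E^p\le p!\le p^p$, which is (4). $\square$

## A.2. The doubling lemma

**Lemma 1.** *Let $s>0$ bound $\sum_{j\in J_E}a_j^2$ on $\mathfrak E$. For every $t>0$ we have $f(t)\le ts$ and*

$$f(t)\le e\,t\,M(q_0)+\sum_{p\ge1}\Big(\frac{e^2\,t\,M(2p)}{p}\Big)^p,\tag{6}$$

*where $q_0\le f(4t)+2$ is the least even integer that is at least $\max\{2,f(4t)\}$.*

*Proof.* Fix $b$ with $b_j^2\le ta_j^2$. Define

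$$b_j^w=b_j(1+\chi_j(w)),\qquad Z=\sum_{j\in J_E}b_j^2\chi_j(w).$$

We have $\chi_j(xw)=\chi_j(x)\chi_j(w)$ and $\tfrac12(b_j^w)^2=b_j^2(1+\chi_j(w))$. Thus $L_b(x)L_b(xw)=L_{b^w}(x)e^Z$ for every transcript. If $x,w$ are independent and uniform, so are $x,xw$. Averaging gives

$$\bar L_b^2=\mathbb E_w\big[\bar L_{b^w}\,e^Z\big].\tag{7}$$

In the rest of the proof, $\mathbb E$ averages over a null transcript and an independent uniform $w$. Put $G=\bar L_{b^w}$ and $F=f(4t)$. Since $(b_j^w)^2\le4ta_j^2$,

$$G\ge0,\qquad\mathbb EG=1,\qquad\mathbb EG^2\le e^F,\qquad\mathbb E_0\bar L_b^2=\mathbb E[Ge^Z].$$

The inequality $Z\le ts$ proves $f(t)\le ts$.

Under $\mathbb E$, the design is independent of $w$. Given the design, every moment of $Z$ is a polynomial in the $b_j^2$ with nonnegative coefficients, because each monomial in $w$ has mean zero or one. Therefore $\|Z\|_q\le tM(q)$ for even $q$.

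For $v\ge2$, let $v'=v/(v-1)\in(1,2]$. Jensen's inequality under the law with density $G$ gives $\mathbb EG^{v'}\le(\mathbb EG^2)^{v'-1}$. Hence $\|G\|_{v'}\le e^{F/v}$.

For an integer $p\ge1$, take $q=\max\{2p,q_0\}$ and $v=q/p$. Since $F\le q$, Hölder's inequality yields

$$\mathbb E[G|Z|^p]\le e^{Fp/q}\|Z\|_q^p\le\big(etM(q_0)\big)^p+\big(etM(2p)\big)^p .$$

Divide by $p!$, sum over $p$, and use $p!\ge(p/e)^p$:

$$\mathbb E[Ge^Z]\le\exp\big(etM(q_0)\big)+\sum_{p\ge1}\Big(\frac{e^2tM(2p)}p\Big)^p .$$

Now (6) follows from $\log(e^\alpha+\beta)\le\alpha+\beta$ for $\alpha,\beta\ge0$. $\square$

## A.3. Proof of Theorem 3.2

Rescale so that $\sigma=1$.

*Part (a).* Write $\rho=\rho(Q)$. We may assume $0<\rho\le1$. The box with all sides one shows that $\lambda_S\le\rho$ for every $S$.

Apply Lemma 2 below with $B=\lceil\log_2(Q^2/\rho)\rceil$. Its approximation error is at most $C\rho$. By Lemma 3, the resulting parity experiments satisfy (4) with

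$$\Lambda^{-1}=CB^{2K}\rho\le C(\log Q)^{2K}\rho^{2/3},$$

and we may take $s=CQ(\log Q)^{2K}\ge1$. Theorem 3.1 then bounds the total variation distance by $e^{C\sqrt{\log Q}}\rho^{1/3}$.

*Part (b).* Take $S$ and $\boldsymbol m$ attaining (3). Let $L$ be a large integer, chosen below. Replace each side by $\max\{\lceil m_k\rceil,L\}$. If $A\ge(2L)^K$, the new box fits in the tensor and has volume at most $AQ$. The ratio in (3) is nondecreasing in each side. So $\lambda_Sm_*\ge Ab$, where $b=b_S(\boldsymbol m)$.

Let $v$ be the second largest side in $S$, with $v=1$ if $|S|\le1$. Then $b=\sqrt{uv}$ and $v\le u$. Algorithm 1 examines at most $2^{Kv}$ families $I$. Under $\mathbb P_0$, each $\|\boldsymbol g(I)\|_2^2$ has law $\chi_u^2$. We use the bound [18]

$$\mathbb P\big(\chi_u^2>u+2\sqrt{ux}+2x\big)\le e^{-x}$$

with $x=(K+\log(4/\delta))v$. A union bound shows that a constant $\gamma=\gamma(K,\delta)$ gives type I error at most $\delta/4$.

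Under $\mathbb P_1$, put $g(a_S)=\mathbb E[\mathcal C(z)\mid z_S=a_S]$. Orthogonality gives $\mathbb Eg^2\ge\lambda_S$, so we can fix $a_S$ with $g(a_S)^2\ge\lambda_S$. Let $\hat g$ be the average of $\mathcal C(a_S,\cdot)$ over the sampled nodes on modes outside $S$. We first show that $\hat g$ is unlikely to be much smaller than $g(a_S)$.

Consider the average $\bar X$ of at least $L$ independent copies of a function of one label, with mean $\mu$. Unless that function is constant, its standardized third absolute moment is at most $\pi_0^{-1/2}$. For $\eta\le1/2$, a Gaussian with mean $\mu$ and any variance lies in $(-\eta|\mu|,\eta|\mu|)$ with probability at most $\eta$. The Berry–Esseen theorem therefore gives

$$\mathbb P(|\bar X|<\eta|\mu|)\le\eta+2(\pi_0L)^{-1/2}.$$

Replace population averages by sample averages one mode at a time, conditioning on the earlier modes. We obtain $|\hat g|\ge\eta^K\sqrt{\lambda_S}$, except with probability $K(\eta+2(\pi_0L)^{-1/2})$. Also, except with probability $Ke^{-\pi_0L/8}$, each mode $k\in S$ has at least $\pi_0m_k/2$ sampled nodes with label $a_k$. Choose $\eta$ and $L$ so that these two probabilities sum to at most $\delta/4$.

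On the remaining event, let $I_k$ be the sampled nodes with label $a_k$, for $k\in S\setminus\{k_0\}$. Given the labels, $\|\boldsymbol g(I)\|_2^2$ is a noncentral chi-squared variable with noncentrality

$$\nu\ge(\pi_0/2)^K\eta^{2K}\lambda_Sm_*\ge(\pi_0/2)^K\eta^{2K}Ab .$$

Its mean is $u+\nu$, and its variance is $2u+4\nu\le2b^2+4\nu$. For large $A$, Chebyshev's inequality bounds the probability of not rejecting by $\delta/4$. $\square$

## A.4. Useful lemmas for the proof of Theorem 3.2

Put $V_S(p)=\prod_{k\notin S}n_k\prod_{k\in S}\min\{p,n_k\}$.

**Lemma 2** (From blocks to parities). *Suppose Assumption 1 holds and $\lambda_S\le1$ for all $S$. Let $B\ge1$ be an integer and $|U|\le h$. For every $Q$-query algorithm, $\mathrm{TV}(\mathbb P_1^{z_U,\mathcal T},\mathbb P_0^{z_U,\mathcal T})$ is at most $CQ2^{-B}$ plus the supremum of the distances achievable with $Q$ queries in parity experiments satisfying*

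$$M(p)\le CB^{2K}\sum_S\lambda_S\min\big\{Q,\sqrt{QV_S(p)}\big\}\ \ (p\ge2),\qquad
\sum_{j\in J_E}a_j^2\le CB^{2K}Q\sum_S\lambda_S .$$

*Proof.* Take $\sigma=1$.

**Step 1: Encode the labels.** Since $\mathcal C_S$ has mean zero in each of its arguments,

$$\mathcal C_S(a_S)=\sum_{a'_S}\mathcal C_S(a'_S)\prod_{k\in S}\big(\mathbb 1\{a_k=a'_k\}-\pi_k(a'_k)\big).\tag{8}$$

Moreover, $\sum_{a'_S}|\mathcal C_S(a'_S)|\le\pi_0^{-K}\sqrt{\lambda_S}$.

Represent $\pi_k$ by consecutive intervals in $[0,1)$, and round their endpoints to multiples of $2^{-B}$. This gives a law $\pi'_k$ within $C2^{-B}$ of $\pi_k$. A label with law $\pi'_k$ is a function of $B$ uniform signs $x_{k,i}$.

Replace $\pi_k$ by $\pi'_k$, both in the label law and in the centering in (8). For the first change, couple labels as nodes are first touched. At most $KQ+h$ nodes matter, so this costs $CQ2^{-B}$ in total variation. The second change moves each entry's mean by at most $C2^{-B}$. By the chain rule for relative entropy and Pinsker's inequality, it costs at most $C\sqrt Q\,2^{-B}$.

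Each rounded interval is a disjoint union of at most $2B$ dyadic intervals. The indicator of a dyadic interval is a product of factors $(1\pm x_j)/2$, whose monomial coefficients have absolute sum one. So each centered factor in (8) has coefficient sum at most $2B$ in absolute value, and has no constant term. The mean of entry $\omega=(i_1,\dots,i_K)$ is now

$$\sum_S\sum_\alpha c_{S,\alpha}\prod_{k\in S}\chi_{\alpha_k}(x_{k,i_k}),\qquad 
\ell_S:=\sum_\alpha|c_{S,\alpha}|\le CB^K\sqrt{\lambda_S},$$

where every $\chi_{\alpha_k}$ is a nonconstant monomial.

**Step 2: Give the algorithm more information.** Let a query return a separate noisy observation of each monomial with $c_{S,\alpha}\ne0$. Use the amplitudes

$$a_{S,\alpha}=\big(2^K\ell_S|c_{S,\alpha}|\big)^{1/2}.$$

The linear combination of these observations with weights $c_{S,\alpha}/a_{S,\alpha}$ has the required mean. Its noise variance is $\sum_{S,\alpha}|c_{S,\alpha}|/(2^K\ell_S)\le1$. Adding independent Gaussian noise therefore reproduces a tensor entry, under both hypotheses. The energy bound follows from $\sum_\alpha a_{S,\alpha}^2=2^K\ell_S^2$.

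Condition on the signs of the nodes in $U$ and absorb them into the amplitudes. Each conditional model is a parity experiment. Its transcript distance, averaged over these signs, bounds the joint distance with $z_U$.

**Step 3: Bound the moments.** For a fixed design, the term $(S,\alpha)$ contributes $a_{S,\alpha}^2H$ to $Z_E$, where

$$H=\sum_{i_S}d(i_S)\prod_{k\in S}\epsilon_{k,i_k}.$$

Here $d(i_S)$ counts the entries of $E$ with coordinates $i_S$ on $S$. The variables $\epsilon_{k,i}$ are independent uniform signs outside $U$, and equal one on $U$. We have $|H|\le Q$ and $\sum d(i_S)^2\le Q\prod_{k\notin S}n_k$.

For any coefficients $u_i$, the Khintchine and Cauchy–Schwarz inequalities give

$$\Big\|\sum_iu_i\epsilon_{k,i}\Big\|_p\le(1+\sqrt h)\min\{p,n_k\}^{1/2}\Big(\sum_iu_i^2\Big)^{1/2}.$$

Apply this one mode at a time, using the triangle inequality in $L^{p/2}$ between steps. The result is $\|H\|_p\le(1+\sqrt h)^K\sqrt{QV_S(p)}$. Summing over $(S,\alpha)$ finishes the proof. $\square$

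**Lemma 3** (Extremality of boxes). *For $1\le Q\le n_*$, $p\ge1$ and every $S$,*

$$\lambda_S\min\big\{Q,\sqrt{QV_S(p)}\big\}\le p\,\rho(Q).$$

*Proof.* Start with sides $\min\{p,n_k\}$ on $S$ and $n_k$ elsewhere. This box has volume $V_S(p)$.

If $Q\le V_S(p)$, shrink it to volume $Q$. Then $b_S\le p$, so $\rho(Q)\ge\lambda_SQ/p$.

Otherwise, enlarge it to volume $Q$. For every $S'\subseteq S$ with $|S'|\le2$,

$$\frac{Q}{\prod_{k\in S'}m_k}=\prod_{k\notin S'}m_k\ge\frac{V_S(p)}{p^2}.$$

Hence $Q/b_S\ge\sqrt{QV_S(p)}/p$. $\square$

## A.5. Proofs of Theorem 3.3 and Corollary 1

*Proof of Theorem 3.3.* We may assume $m\ge2$. For small $c$, the hypothesis gives $\lambda\le1$. Apply Lemma 2 with $B=\lceil2\log_2Q\rceil$, at an approximation cost of $C/Q$. Put $\vartheta=CB^{2K}\lambda m^{K-1}$. Only $S=[K]$ contributes, so we may take $s=\vartheta m$. Since $K\ge3$,

$$M(p)\le\vartheta m\min\{1,(p/m)^{K/2}\}\le\min\{\vartheta p,\ \vartheta p^{3/2}m^{-1/2}\}.$$

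Suppose $t\vartheta\le1/30$. In the $p$-th term of the series in (6), use the first bound on $p-1$ factors and the second on one factor. The series is then at most a constant times $t\vartheta m^{-1/2}\sum_p2^{-p}\sqrt p$. Also $q_0\le3\max\{1,f(4t)\}$. Thus, for an absolute constant $C_0\ge30$,

$$f(t)\le C_0\,t\vartheta\,m^{-1/2}\max\{1,f(4t)\}^{3/2}.\tag{9}$$

Let $\ell$ be the least positive integer with $(3/2)^{\ell-1}\ge\log_2m$. Then $4^\ell\le C(\log m)^4$. For small enough $c$, the hypothesis gives $C_04^\ell\vartheta\le1$.

Set $v_i=\max\{1,f(4^i)\}/m$. The bound $f(t)\le ts$ gives $v_\ell\le1/2$, and (9) gives

$$v_i\le\max\{1/m,\ v_{i+1}^{3/2}\},\qquad i<\ell.$$

Consequently $v_1\le\max\{1/m,\,2^{-(3/2)^{\ell-1}}\}=1/m$, so $f(4)\le1$. One more use of (9) gives $f(1)\le m^{-1/2}$. Pinsker's inequality completes the proof. $\square$

*Proof of Corollary 1.* For a fixed pure core, $\lambda$ is a constant multiple of SNR. Part (a) follows from Theorem 3.3 with $h=2$, taking $Q$ to be the largest permitted budget.

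For (b), randomly order the sampled nodes and fit a block tensor $\hat{\mathcal X}$ by least squares, as in [2]. Let $\mathcal X$ be the true mean on the cube. Given the labels, $\hat{\mathcal X}-\mathcal X$ lies in one of at most $\prod_kr_k^m$ subspaces of bounded dimension. The least squares inequality bounds its norm by twice the largest projection of the noise onto these subspaces. A union bound gives $\mathbb E\|\hat{\mathcal X}-\mathcal X\|_F^2\le C\sigma^2m$.

By exchangeability, each slice has expected squared error at most $C\sigma^2$. True slices with the same label coincide. With probability $1-o(1)$, slices with different labels have squared distance at least $\Delta_{\min}^2(\pi_0m/2)^{K-1}$. Threshold the distance between the two fitted slices at half this separation. By Markov's inequality, the error probability is at most $C/(m^{K-1}\mathrm{SNR})+o(1)$. $\square$

## A.6. Proof of Theorem 3.4

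We may assume that the algorithm makes exactly $Q\le n_*$ distinct queries $\omega_1,\dots,\omega_Q$. Under $\mathbb P_0$, its answers $y_1,\dots,y_Q$ are independent uniform signs.

Let $\mathcal I_d(U,t)$ be the family of $d$-element sets $I\subseteq[t]$ for which the symmetric difference of $\{\omega_i:i\in I\}$ equals $U$. Put

$$N_d(U,t)=|\mathcal I_d(U,t)|,\qquad W_d(U,t)=\sum_{I\in\mathcal I_d(U,t)}\prod_{i\in I}y_i .$$

The likelihood ratio given $x$ is $\prod_t(1+\theta y_tx^{\omega_t})$. Comparing powers of $\theta$ in $\mathbb E_\theta[Tx^U]$ gives

$$\mathbb E_\theta[F_d(\mathcal Y)x^U]=\theta^d\,\mathbb E_0[T\,W_d(U,Q)].\tag{10}$$

For $d\ge1$,

$$W_d(U,t)=\sum_{i\le t}y_i\,W_{d-1}(U\triangle\omega_i,i-1),\qquad 
N_d(U,t)=\sum_{i\le t}N_{d-1}(U\triangle\omega_i,i-1).$$

Let $\beta=12D\log(n_*+1)$. Let $\mathcal G_d$ be the event that $W_d(U,t)^2\le\beta^dN_d(U,t)$ for all node sets $U$ and all $t$. The event $\mathcal G_0$ always holds. On $\mathcal G_{d-1}$, the martingale $W_d(U,\cdot)$ has quadratic variation at most $\beta^{d-1}N_d(U,t)$ at time $t$.

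For a sum $W$ of independent signs with predictable coefficients, with quadratic variation $[W]$, the process $\exp(uW-u^2[W]/2)$ is a supermartingale. Hence, for every integer $v\ge1$,

$$\mathbb P_0\big(\mathcal G_{d-1},\ N_d(U,t)=v,\ W_d(U,t)^2>\beta^dv\big)\le2e^{-\beta/2}.$$

There are at most $n_*^D$ relevant sets $U$, at most $n_*^D$ values of $v$, and at most $n_*$ times. So the probability that some $\mathcal G_d$ with $d\le D$ fails is at most

$$2Dn_*^{2D+1}e^{-\beta/2}\le n_*^{-D}.$$

We always have $W_d^2\le N_d^2\le n_*^DN_d$. Therefore $\mathbb E_0W_d(U,Q)^2\le2\beta^d\max_EN_d(U,Q)$, where the maximum is over fixed designs.

For a fixed design, let $H=\sum_{\omega\in E}w^\omega$ with $w$ uniform. All terms in the expansion of $\mathbb E[w^UH^d]$ are nonnegative. Khintchine's inequality on each mode, as in Lemma 2, gives

$$N_d(U,Q)\le\frac{\mathbb E[w^UH^d]}{d!}\le\frac{(\sqrt Q\,d^{K/2})^d}{d!}\le\big(e\sqrt Q\,D^{K/2-1}\big)^d .$$

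For $d=1$ the middle step uses $\mathbb E|H|\le\sqrt Q$.

Since $12e<33$, the Cauchy–Schwarz inequality bounds (10) in absolute value by $\sqrt2\,\kappa^{d/2}$. Summing over $d\ge1$ with $\kappa\le1/4$ gives at most $3\sqrt\kappa$. $\square$
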